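\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\bin}{\mathsf{Bin}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\F}{\mathscr{F}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The price of a single random set \\ in inference on event probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin's complete-class theorem matches a nested family of confidence regions with an inferential model (IM) by fusing predictive random sets, one for each parameter value. I determine what is lost without fusion, for $n$ observations from an arbitrary histogram with $k$ bins. One association, of any form, represents the model, and a single calibrated random set may be tailored to each event whose probability is of interest. Fused IMs give intervals of length $O(n^{-1/2})$. Without fusion, the minimax expected length has order $\min\{1,k^{1/4}n^{-1/2}\}$, and the smallest radius around the sample proportion that always contains the plausibility region has order $\min\{1,k^{1/2}n^{-1/2}\}$. The first rate is attained by adding noise, drawn from the within-bin positions, to the counts. Both lower bounds hold for any class of events, with its Vapnik--Chervonenkis dimension in place of $k$.
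\end{abstract}

\section{Introduction}
\label{S:intro}

The inferential model (IM) of \citet{imbasics} separates the description of a model from the questions asked about it. The model is written as an association, $X=a(\theta,U)$, where $U$ has a known distribution. The analyst then predicts $U$ with a random set, which can be shaped to suit the question. \citet[Theorem~3]{martin2017} proved that a version of this scheme loses nothing: given nested confidence regions for a feature $\phi(\theta)$, and an association compatible with them, there is a valid IM whose plausibility regions lie inside the given regions; see also \citet{martin2021}. That IM, however, is {\em fused} from a family of random sets, one for each parameter value. Martin notes that a single set suffices in invariant problems and for the usual band around a distribution function. It is natural to hope that, with a well-chosen association, a single set always suffices, perhaps at the cost of a constant factor in length. This paper shows that it does not, and finds the order of the loss.

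I will work with a sample of size $n$ from a histogram whose $k$ bin probabilities $\theta$ are unrestricted. The interest parameter is the probability $\theta(B)$ of a set $B$ of bins. This is a binomial problem, and one fixed association gives, for every $B$, a fused IM with intervals of length $O(n^{-1/2})$. Now allow any association at all, and for each $B$ the best single calibrated random set. Let $L_\alpha$ be the smallest achievable worst-case expected length of the $100(1-\alpha)$\% plausibility region for $\theta(B)$. Let $D_\alpha$ be the smallest achievable worst-case distance of its points from the sample proportion. Theorems~\ref{thm:contain}--\ref{thm:upper} show that
\begin{equation}
\label{eq:rates}
L_\alpha \asymp \min\Bigl\{1,\frac{k^{1/4}}{n^{1/2}}\Bigr\}
\quad\text{and}\quad
D_\alpha \asymp \min\Bigl\{1,\frac{k^{1/2}}{n^{1/2}}\Bigr\}
\end{equation}
for all $n\geq1$ and $k\geq2$, with constants depending only on $\alpha$. The second rate is that of simultaneous inference on all events, even though each random set has only one event to serve. The first shows that part of this price, but only part, can be avoided by moving the interval away from the sample proportion. When $k/n^2\to\infty$, the lower bound on $L_\alpha$ tends to $1-\alpha$, the expected length of a procedure that ignores the data.

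The closest positive result is Theorem~4.1 of \citet{cui}, which represents any confidence curve by an IM with one random set. Their association is built from the curve itself, so it changes with the question; Section~\ref{SS:many} shows that such a change cannot be avoided. \citet{raner} finds the single random set that minimizes an averaged volume for a given smooth association, and compares it with parameter-specific sets. \citet{wangliu} prove length lower bounds for a given Behrens--Fisher association. \citet{williams} quantify the loss from marginalizing a likelihood-based joint IM, which is not tailored to the interest parameter. I know of no earlier lower bound that separates unfused from fused IMs while optimizing over both the association and the random set.

\section{What can a single random set do?}
\label{S:setup}

\subsection{Unfused IMs}

Let $\Theta$ be the closed simplex of probability vectors on $[k]=\{1,\ldots,k\}$. The observations are iid on $[0,1)$, with density $k\theta_i$ on the $i$th of $k$ equal bins. Equivalently, $X=(Z,W)\in\XX=[k]^n\times[0,1)^n$, where the bin labels $Z_1,\ldots,Z_n$ are iid with law $\theta$, and the vector $W$ of within-bin positions is uniform and independent of $Z$. Write $N=N(Z)$ for the vector of counts and $\hat\theta_x=N/n$.

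An {\em association} is a Borel map $a:\Theta\times\UU\to\XX$, with a law $\prob_U$ on a standard Borel space $\UU$, such that $a(\theta,U)\sim\prob_{X|\theta}$ for each $\theta$. It need not be smooth or generate the observations one at a time. An {\em unfused IM} adds one random subset $\S$ of $\UU$, whose hitting function $\gamma(u)=\prob_\S(\S\ni u)$ is Borel and {\em calibrated}:
\begin{equation}
\label{eq:calibrated}
\prob_U\{\gamma(U)\leq\alpha\}\leq\alpha,\quad\alpha\in(0,1).
\end{equation}
Its plausibility function is
\[
\pl_x(A)=\prob_\S\{\Theta_x(\S)\cap A\neq\varnothing\},\quad
\Theta_x(\S)=\{\theta:x=a(\theta,u)\text{ for some }u\in\S\}.
\]
If $\Theta_x(\S)$ is almost surely non-empty for each $x$, then the IM is {\em valid}, that is, $\prob_{X|\theta}\{\pl_X(A)\leq\alpha\}\leq\alpha$ whenever $\theta\in A$ \citep[Theorem~2]{imbasics}. The IMs constructed below have this non-emptiness property, and the lower bounds do not need it. The plausibility region for $\theta(B)=\sum_{i\in B}\theta_i$ is
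\[
\Pi_\alpha^B(x)=\bigl\{\varphi\in[0,1]:\pl_x(\{\theta:\theta(B)=\varphi\})>\alpha\bigr\}.
\]

The lower bounds use only one consequence of these definitions. Put $S=\{u:\gamma(u)>\alpha\}$. Since $x=a(\theta,u)$ implies $\pl_x(\{\theta\})\geq\gamma(u)$,
\begin{equation}
\label{eq:key}
\prob_U(S)\geq1-\alpha,\quad\text{and}\quad
\theta(B)\in\Pi_\alpha^B(a(\theta,u))\ \text{ for all }u\in S,\ \theta\in\Theta.
\end{equation}
So coverage must occur for all $\theta$ on the same auxiliary event. In the lower bounds, $\Pi_\alpha^B(x)$ can be replaced by its subset $\{\theta(B):\theta\in\Theta_x(S)\}$. This also satisfies \eqref{eq:key}, and its graph is analytic and hence universally measurable, so I will not comment further on measurability.

Let $\B$ be a class of at least two non-empty proper subsets of $[k]$. It {\em shatters} $I\subseteq[k]$ if every subset of $I$ has the form $B\cap I$ with $B\in\B$. Its Vapnik--Chervonenkis (VC) dimension $d\geq1$ is the largest size of a shattered set. The class $\B_k$ of all non-empty proper subsets has $d=k-1$. With $|\cdot|$ denoting Lebesgue measure for subsets of $[0,1]$, define
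\begin{align*}
L_\alpha(n,\B)&=\inf_a\,\max_{B\in\B}\,\inf_\S\,\sup_\theta\,\E_{X|\theta}|\Pi_\alpha^B(X)|,\\
D_\alpha(n,\B)&=\inf_a\,\max_{B\in\B}\,\inf_\S\,\sup_x\,\sup_{\varphi\in\Pi_\alpha^B(x)}|\varphi-\hat\theta_x(B)|.
\end{align*}
The association may depend on $(n,\B,\alpha)$, and the random set may also depend on $B$. Clearly $L_\alpha\leq2D_\alpha$. The rates \eqref{eq:rates} refer to $\B=\B_k$. Throughout, $\alpha\in(0,1)$, and $c_\alpha$ and $C_\alpha$ are positive constants depending only on $\alpha$.

\subsection{The fused benchmark}
\label{SS:fused}

A fused IM has a calibrated random set $\S_\vartheta$ for each $\vartheta\in\Theta$, and assigns to $A$ the plausibility $\sup_{\vartheta\in A}\prob\{\Theta_x(\S_\vartheta)\ni\vartheta\}$. Here is Martin's construction in the present model, with Borel focal sets. Take $U=(U_1,\ldots,U_n,W)$ with $U_l$ iid $\unif(0,1)$, and $Z_l=\min\{i:\theta_1+\cdots+\theta_i\geq U_l\}$. Given $B$, put
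\[
e_\vartheta(u)=|\hat\theta_{a(\vartheta,u)}(B)-\vartheta(B)|,\quad
\S_\vartheta=\{u:e_\vartheta(u)\leq e_\vartheta(U')\},\quad U'\sim\prob_U.
\]
The set $\S_\vartheta$ leaves $W$ free and contains every reordering of $U_1',\ldots,U_n'$. One reordering agrees with the order of the observed labels, so $\Theta_x(\S_\vartheta)$ is almost surely non-empty. The fused plausibility of $\vartheta$ equals 1 at $\hat\theta_x$. By Hoeffding's inequality, it is at most $2\exp[-2n\{\hat\theta_x(B)-\vartheta(B)\}^2]$. The fused plausibility region therefore lies inside
\begin{equation}
\label{eq:hoeffding}
\hat\theta_x(B)\pm\{\log(2/\alpha)/(2n)\}^{1/2},
\end{equation}
whatever $k$ and $B$ may be. It is classical that no confidence region improves on this order. I include a proof because the calculation is needed again later.

\begin{lem}
\label{lem:base}
Let $p\sim\unif(0,1)$, and let $H$ be the maximum of its posterior density after $m$ Bernoulli$(p)$ trials. Then $\E H\leq2+(\pi m/2)^{1/2}$. Consequently, $L_\alpha(n,\B)\geq(1-\alpha)^2/(4n^{1/2})$.
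\end{lem}

\begin{proof}
The case $m=0$ is trivial. Otherwise the number of successes is uniform on $\{0,\ldots,m\}$, and Stirling's bounds give
\[
\E H=\sum_{i=0}^m\binom mi\Bigl(\frac im\Bigr)^i\Bigl(1-\frac im\Bigr)^{m-i}
\leq2+\sum_{i=1}^{m-1}\Bigl\{\frac m{2\pi i(m-i)}\Bigr\}^{1/2}.
\]
By convexity, the last sum is at most the corresponding integral over $(0,m)$, which is $(\pi m/2)^{1/2}$. Now let $\theta$ put mass $p$ on a bin in $B$ and $1-p$ on a bin outside $B$. The posterior probability of $\Pi=\Pi_\alpha^B(X)$ is at most $\min(1,H|\Pi|)\leq(H|\Pi|)^{1/2}$, and its mean is at least $1-\alpha$. By Cauchy--Schwarz, $(1-\alpha)^2\leq\E H\cdot\E|\Pi|\leq4n^{1/2}\,\E|\Pi|$.
\end{proof}

\section{Constructing unfused IMs}
\label{S:construct}

Property \eqref{eq:key} has a converse: an error bound that depends on $u$ but not on $\theta$ yields an unfused IM. The only complication is non-emptiness. I arrange it by adjoining a null set to $\UU$, which serves the same purpose as the stretching in \citet{leaf}.

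\begin{lem}
\label{lem:build}
Let $a$ be an association with $\UU$ Polish. Suppose that, for each $B\in\B$, there are a Borel estimator $\hat\phi_B:\XX\to[0,1]$ and a continuous function $r_B$ on $\UU$, attaining its minimum, such that
\begin{equation}
\label{eq:envelope}
|\hat\phi_B(a(\theta,u))-\theta(B)|\leq r_B(u)\quad\text{for all }\theta,u.
\end{equation}
Then $a$ can be extended by a null set so that each $B\in\B$ has a valid unfused IM, with closed and nested focal sets, satisfying $\Pi_\alpha^B(x)\subseteq[\hat\phi_B(x)-q,\hat\phi_B(x)+q]$ for all $x$ whenever $\prob_U(r_B>q)\leq\alpha$.
\end{lem}

\begin{proof}
Let $u_B$ minimize $r_B$. Adjoin to $\UU$ a disjoint copy of $\B\times\XX$, with probability zero. Define $a(\theta,(B,x))$ to be $x$ if $\theta(B)=\hat\phi_B(x)$, and $a(\theta,u_B)$ otherwise. For the event $B$, use
\[
\S=\{u\in\UU:r_B(u)\leq r_B(U')\}\cup(\{B\}\times\XX),\quad U'\sim\prob_U.
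\]
On $\UU$, its hitting function is the p-value $\prob\{r_B(U')\geq r_B(u)\}$, so \eqref{eq:calibrated} holds. The set $\Theta_x(\S)$ contains every $\theta$ with $\theta(B)=\hat\phi_B(x)$, so it is non-empty. By \eqref{eq:envelope} and the choice of $u_B$, every $\theta\in\Theta_x(\S)$ satisfies $|\hat\phi_B(x)-\theta(B)|\leq r_B(U')$. A value farther than $q$ from $\hat\phi_B(x)$ thus has plausibility at most $\prob_U(r_B>q)\leq\alpha$.
\end{proof}

To make $r_B$ small, one wants an estimator whose error is nearly a pivot. The centered counts $N-n\theta$ are far from pivotal, but they become nearly so when noise is added. The next lemma combines two known ideas. One comes from differential privacy: after counts are released with noise \citep{dwork}, the posterior law of each observation stays close to its prior \citep{jung}. The other is the construction of a transport map as a flow \citep{moser}.

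\begin{lem}
\label{lem:pivot}
Let $\xi\in\RR^k$ be independent of $Z$, with iid logistic coordinates of mean zero and scale $\sigma$. There are maps $\Psi_\theta:\RR^k\to\RR^k$, jointly continuous in $(\theta,v)$, such that $\Psi_\theta(\xi)$ has the law of $\xi+N-n\theta$ under $\theta$, and
\[
\|\Psi_\theta(v)-v\|_1\leq\frac n{2\sigma}\quad\text{for all }\theta\in\Theta,\ v\in\RR^k.
\]
\end{lem}

\begin{proof}
The density $f$ of $\xi$ is smooth and positive, with $|\partial_i\log f|\leq1/\sigma$. Put $\zeta(z)=N(z)-n\theta$ and $Y_t=\xi+t\zeta(Z)$ for $t\in[0,1]$. The density of $Y_t$ is $f_t(y)=\sum_z\prob_\theta(Z=z)f(y-t\zeta(z))$. Define
\[
b_t(y)=\E\{\zeta(Z)\mid Y_t=y\}=\frac1{f_t(y)}\sum_z\prob_\theta(Z=z)\,f(y-t\zeta(z))\,\zeta(z).
\]
Differentiating the finite sum gives $\partial_tf_t+\operatorname{div}(f_tb_t)=0$.

I claim that $\|b_t(y)\|_1\leq nt/\sigma$. By symmetry, $b_t(y)=n(\mu-\theta)$, where $\mu$ is the law of $Z_1$ given $Y_t=y$. Let $e^{g_i}$ be the mean of $f(y-t\zeta(i,Z_2,\ldots,Z_n))$, so that $\mu_i\propto\theta_ie^{g_i}$. Changing one label moves $\zeta$ by 2 in $\ell_1$-norm, so the $g_i$ lie in an interval of length $2t/\sigma$. For $\lambda\in[0,1]$, let $\mu^\lambda_i\propto\theta_ie^{\lambda g_i}$. Then $\|\partial_\lambda\mu^\lambda\|_1$ is the mean absolute deviation of $g$ under $\mu^\lambda$, which is at most half the range of $g$. Integrating over $\lambda$ gives $\|\mu-\theta\|_1\leq t/\sigma$, proving the claim.

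The field $b_t$ is smooth and bounded, so $\dot y_t=b_t(y_t)$, $y_0=v$, defines a flow of diffeomorphisms that depends continuously on $(\theta,v)$. By the continuity equation and Liouville's formula, $f_t(y_t)\det(\partial y_t/\partial v)$ is constant in $t$. Hence $\Psi_\theta(v)=y_1$ carries $f_0=f$ to $f_1$. Finally, $\|y_1-v\|_1\leq\int_0^1(nt/\sigma)\,dt=n/(2\sigma)$.
\end{proof}

\section{The price of not fusing}
\label{S:price}

\subsection{Containment}

The complete-class theorem is a statement about containment, so I begin with $D_\alpha$. Let $\Delta_m$ be the total variation distance between the uniform distribution on $m$ points and the empirical distribution of $n$ draws from it, with $\Delta_0=0$. Its quantiles are the critical values for simultaneous inference on all events in those $m$ points.

\begin{thm}
\label{thm:contain}
Let $\B$ have VC dimension $d$, and let $M\sim\bin(d,\frac12)$ be independent of the $\Delta_m$. Then $D_\alpha(n,\B)$ is at least the $1-\alpha$ quantile of $\Delta_M$, and
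\[
c_\alpha\min\{1,(d/n)^{1/2}\}\leq D_\alpha(n,\B)\leq C_\alpha\min\{1,(d/n)^{1/2}\}.
\]
\end{thm}

The proof uses the form of the Sauer--Shelah lemma due to \citet{pajor}: a family $\F$ of subsets of a finite set shatters at least $\#\F$ sets.

\begin{proof}
Take $\delta>D_\alpha(n,\B)$, together with an association and random sets for which every $\Pi_\alpha^B(x)$ lies within $\delta$ of $\hat\theta_x(B)$. Let $I_0$ be a shattered set of $d$ bins. For each $J\subseteq I_0$, choose $B_J\in\B$ with $B_J\cap I_0=J$, and let $S_J$ be the corresponding set in \eqref{eq:key}. The family $\F_u=\{J\subseteq I_0:u\in S_J\}$ satisfies $\E(\#\F_U)\geq(1-\alpha)2^d$.

For non-empty $I\subseteq I_0$, let $\theta_I$ be uniform on $I$, and let $\hat\theta_{I,u}$ be the empirical distribution of the labels in $a(\theta_I,u)$. For almost every $u$, each $\hat\theta_{I,u}$ is supported on $I$. Fix such a $u$, and suppose that $\F_u$ shatters $I$. Every $A\subseteq I$ then equals $B_J\cap I$ for some $J\in\F_u$, so \eqref{eq:key} gives
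\[
|\hat\theta_{I,u}(A)-\theta_I(A)|=|\hat\theta_{I,u}(B_J)-\theta_I(B_J)|\leq\delta.
\]
Thus $\hat\theta_{I,u}$ is within $\delta$ of $\theta_I$ in total variation. Applying Pajor's lemma and taking expectations,
\[
1-\alpha\leq2^{-d}\sum_{I\subseteq I_0}\prob_U(\F_U\text{ shatters }I)
\leq2^{-d}\sum_{I\subseteq I_0}\prob(\Delta_{\#I}\leq\delta)=\prob(\Delta_M\leq\delta).
\]
This proves the quantile bound.

To extract the rate, let $m\geq2$ and let $Y$ be a centered $\bin(n,1/m)$ variable. Its variance $v$ lies in $[n/(2m),n/m]$, and $\E Y^4\leq3v^2+v$. H\"older's inequality gives $\E|Y|\geq v(1+3v)^{-1/2}$, so
\[
\E\Delta_m=\frac m{2n}\,\E|Y|\geq\tfrac18\min\{1,(m/n)^{1/2}\}.
\]
Put $\delta_0=\frac1{32}\min\{1,(d/n)^{1/2}\}$. If $d\geq8$ and $m\geq d/4$, then $\E\Delta_m\geq2\delta_0$. Each draw changes $\Delta_m$ by at most $1/n$, so the bounded differences inequality \citep{mcdiarmid} yields
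\[
\prob(\Delta_M\leq\delta_0)\leq\prob(M<d/4)+e^{-2n\delta_0^2}\leq e^{-d/8}+e^{-\min(n,d)/512}.
\]
This is below $1-\alpha$ once $\min(n,d)$ exceeds a constant depending on $\alpha$, and then $D_\alpha\geq\delta_0$. In the remaining cases $\min\{1,(d/n)^{1/2}\}\leq C_\alpha n^{-1/2}$, and Lemma~\ref{lem:base} suffices.

For the upper bound, let $G_\theta(z)=\max_{B\in\B}|\hat\theta_x(B)-\theta(B)|$, which depends on $x=(z,w)$ only through $z$. Its mean under $\theta$ is at most $C(d/n)^{1/2}$, with $C$ universal \citep[Theorem~8.3.23]{vershynin}. By bounded differences, it exceeds this bound by more than $y$ with probability at most $e^{-2ny^2}$. Take $(u_0,w)$ uniform on $[0,1)\times[0,1)^n$. List $[k]^n$ in increasing order of $G_\theta$, breaking ties lexicographically, and let $z$ be the first entry whose cumulative probability under $\theta$ exceeds $u_0$. Then $a(\theta,(u_0,w))=(z,w)$ is an association, and $G_\theta(z)$ is a $u_0$-quantile of $G_\theta(Z)$. So \eqref{eq:envelope} holds with $\hat\phi_B(x)=\hat\theta_x(B)$ and
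\[
r_B(u_0,w)=C(d/n)^{1/2}+\{-\log(1-u_0)/(2n)\}^{1/2}.
\]
Lemma~\ref{lem:build} and the trivial bound $D_\alpha\leq1$ complete the proof.
\end{proof}

\subsection{A lower bound on expected length}
\label{SS:length}

Theorem~\ref{thm:contain} leaves room for regions that are short but differently centered, or that are long only on rare data sets. To bound expected length, I will tilt the joint law of $(\theta,U)$ so that $\theta(B)$ becomes widely spread given $X$. The tilt will preserve the law of $X$, and hence the expected length. It will also nearly preserve the law of $U$, and hence, by \eqref{eq:key}, the coverage. That last step is a second-moment calculation of the kind familiar in minimax testing \citep{ingster}, carried out on the auxiliary space.

A {\em design of size $s$} for $\B$ has three ingredients:
\begin{itemize}
\item disjoint pairs of bins $(j^+,j^-)$, for $j\in[K]$;
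\item a random $\eps\in\{-1,1\}^K$ and, for each of its possible values, an event $B_\eps\in\B$ that contains exactly one bin of each pair, namely $j^+$ if $\eps_j=1$ and $j^-$ otherwise;
\item a random subset $T\subseteq[K]$ of size $s$, independent of $\eps$.
\end{itemize}
With $\eps_J=\prod_{j\in J}\eps_j$, define its {\em overlap} as
\[
\kappa=\sum_{J,J'\neq\varnothing}\prob(J\subseteq T)\,\prob(J'\subseteq T)\,|\E(\eps_J\eps_{J'})|.
\]

Fix an association and an unfused IM for each event. Abbreviate $\Pi=\Pi_\alpha^{B_\eps}(X)$. Given $T$, let $p_j\in[0,1]$, $j\in T$, be independent, and let $\theta$ put mass $p_j/s$ on $j^+$ and $(1-p_j)/s$ on $j^-$. Then
\begin{equation}
\label{eq:shares}
\theta(B_\eps)=\frac1s\sum_{j\in T}q_j,\quad\text{where }q_j=\tfrac12+\eps_j(p_j-\tfrac12).
\end{equation}
Let $\prob$ be the law under which $\eps$, $(T,p)$, $U$ and a further variable $t\sim\unif(-1,1)$ are independent, and $X=a(\theta,U)$. Write $\E$ for its expectation. Since $\E|\Pi|$ is an average of expected lengths, a lower bound on it that holds for all associations and random sets is a lower bound on $L_\alpha(n,\B)$.

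The likelihood factors over pairs. So, given $(\eps,t,T,X)$, the $p_j$ are independent, with laws depending only on $(T,X)$. Let $h_j\in[-1,1]$ be a function of $(p_j,T,X)$ with conditional mean zero given $(T,X)$, and define
\[
d\Q=R\,d\prob,\quad R=\prod_{j\in T}(1+t\eps_jh_j).
\]

\begin{lem}
\label{lem:tilt}
$\Q$ is a probability measure, $(\eps,t,T,X)$ has the same law under $\Q$ as under $\prob$, and
$\Q\{\theta(B_\eps)\in\Pi\}\geq1-\alpha-\frac12\kappa^{1/2}$.
\end{lem}

\begin{proof}
The first two claims hold because $R\geq0$ and $\E(R\mid\eps,t,T,X)=1$. For the third, expand the product to get
\[
\Lambda:=\E(R\mid\eps,t,U)=1+\sum_{J\neq\varnothing}t^{\#J}\eps_J\,c_J(U),\quad
c_J(U)=\E\Bigl(1_{\{J\subseteq T\}}\prod_{j\in J}h_j\Bigm|U\Bigr).
\]
This uses the independence of $(T,p,U)$ from $(\eps,t)$. Whatever the association, $|c_J|\leq\prob(J\subseteq T)$. Squaring and averaging over $\eps$ gives $\E(\Lambda-1)^2\leq\kappa$. Since $\E\Lambda=1$, it follows that $\E(1-\Lambda)_+=\frac12\E|\Lambda-1|\leq\frac12\kappa^{1/2}$. If $S_\eps$ is the set in \eqref{eq:key} for $B_\eps$, then
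\[
\Q\{\theta(B_\eps)\in\Pi\}\geq\Q(U\in S_\eps)=\E(\Lambda1_{\{U\in S_\eps\}})\geq1-\alpha-\E(1-\Lambda)_+.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:design}
If $\B$ has a design of size $s$ with overlap $\kappa\leq(1-\alpha)^2$, then
\[
L_\alpha(n,\B)\geq\frac{(1-\alpha)^2}{260}\min\{1,(s/n)^{1/2}\}.
\]
\end{lem}

\begin{proof}
Take $p_j\sim\unif(0,1)$. Under $\prob$, let $F_j$ be the distribution function of $p_j$ given $(T,X)$, and $H_j$ the maximum of its density. The number of observations in pair $j\in T$ is $\bin(n,1/s)$, independently of $p$. Lemma~\ref{lem:base} and Jensen's inequality give
\begin{equation}
\label{eq:height}
\E(H_j\mid T)\leq2+\{\pi n/(2s)\}^{1/2}.
\end{equation}

Choose $h_j=2F_j(p_j)-1$ and put $V_j=(1+\eps_jh_j)/2$. Condition on $(\eps,T,X)$, which fixes $\Pi$. Then $q_j$ is an increasing function of $V_j$, with slope at least $1/H_j$. Under $\Q$, the variable $t$ is still uniform and, given $t$, the $V_j$ are independent with density $1+t(2v-1)$ on $(0,1)$. They can therefore be represented as the solutions of
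\[
V_j-tV_j(1-V_j)=\omega_j,
\]
with $\omega_j$ iid $\unif(0,1)$ and independent of $t$. Put $g_j=1+t(2V_j-1)\in(0,2)$. Direct calculation shows that
\[
\omega_j(1-\omega_j)=V_j(1-V_j)\{g_j-t^2V_j(1-V_j)\}\leq2V_j(1-V_j),
\]
so $\partial V_j/\partial t=V_j(1-V_j)/g_j\geq\omega_j(1-\omega_j)/4$. By \eqref{eq:shares}, for fixed $\omega$, the value $\theta(B_\eps)$ increases in $t$ with slope at least
\[
\eta=\frac1s\sum_{j\in T}\frac{\omega_j(1-\omega_j)}{4H_j}.
\]
The probability over $t$ that it falls in $\Pi$ is thus at most $\min\{1,|\Pi|/(2\eta)\}\leq\{|\Pi|/(2\eta)\}^{1/2}$.

Since $y\mapsto y^{-1/2}$ is convex and $\int_0^1\{\omega(1-\omega)\}^{-1/2}d\omega=\pi$, the mean of $\eta^{-1/2}$ over $\omega$ is at most $2\pi s^{-1}\sum_jH_j^{1/2}$. Now average over $(\eps,T,X)$, whose law is the same under $\Q$ and $\prob$. Lemma~\ref{lem:tilt}, Cauchy--Schwarz and \eqref{eq:height} give
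\[
\frac{(1-\alpha)^2}4\leq\bigl[\Q\{\theta(B_\eps)\in\Pi\}\bigr]^2
\leq2\pi^2\Bigl\{2+\Bigl(\frac{\pi n}{2s}\Bigr)^{1/2}\Bigr\}\,\E|\Pi|
\leq65\max\{1,(n/s)^{1/2}\}\,\E|\Pi|.\qedhere
\]
\end{proof}

\begin{thm}
\label{thm:lower}
If $\B$ has VC dimension $d$, then, for every $n\geq1$,
\[
L_\alpha(n,\B)\geq c_\alpha\min\Bigl\{1,\frac{d^{1/4}}{n^{1/2}}\Bigr\}
\quad\text{and}\quad
L_\alpha(n,\B)\geq1-\alpha-\frac{5n^{1/2}}{d^{1/4}}.
\]
\end{thm}

\begin{proof}
Form $K=\lfloor d/2\rfloor$ pairs from a shattered set. Take $\eps$ uniform on $\{-1,1\}^K$ and $T$ uniform among subsets of size $s$. Only the terms with $J=J'$ contribute to $\kappa$, and $\prob(J\subseteq T)\leq(s/K)^{\#J}$. Hence
\begin{equation}
\label{eq:overlap}
\kappa\leq(1+s^2/K^2)^K-1\leq2s^2/K\quad\text{if }1\leq s^2\leq K.
\end{equation}
For the first bound, take $s=\lfloor(1-\alpha)(K/2)^{1/2}\rfloor$. If $s\geq1$, then $\kappa\leq(1-\alpha)^2$ and $s\geq(1-\alpha)(d/24)^{1/2}$, so Lemma~\ref{lem:design} applies. If $s=0$, then $d\leq C_\alpha$, and Lemma~\ref{lem:base} applies.

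For the second bound, put $\rho=n^{1/2}d^{-1/4}$ and assume $\rho\leq1/5$, since otherwise there is nothing to prove. Take $s=\lceil n/\rho\rceil$. Then $n/s\leq\rho$ and $s^2/K\leq12\rho^2\leq1$, so $\kappa\leq24\rho^2$ by \eqref{eq:overlap}. Let $p_j$ be uniform on $(0,1)$ for $j=j_0:=\min T$, and uniform on $\{0,1\}$ for the other $j\in T$. Call $j\in T\setminus\{j_0\}$ {\em free} if its pair contains no observation. Set $h_j=2p_j-1$ for free $j$, and $h_j=0$ otherwise. A pair with no observations keeps its prior, so Lemma~\ref{lem:tilt} applies.

Work under $\Q$, condition on $(\eps,T,X)$, and suppose that pair $j_0$ contains no observation. This fails with probability at most $n/s$. In the observed pairs, $q_j$ is determined by the data. Let $r\geq s-1-n$ be the number of free pairs. Given $t$, their $q_j$ are iid Bernoulli with mean $(1+t)/2$, so, after averaging over $t$, their sum is uniform on $\{0,\ldots,r\}$. Also, $q_{j_0}$ is independent of this sum and uniform on $(0,1)$. By \eqref{eq:shares}, $\theta(B_\eps)$ is uniform on an interval of length $(r+1)/s\geq1-\rho$. Therefore
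\[
1-\alpha-6^{1/2}\rho\leq\Q\{\theta(B_\eps)\in\Pi\}\leq\rho+\frac{\E|\Pi|}{1-\rho},
\]
which gives $\E|\Pi|\geq1-\alpha-(2+6^{1/2})\rho\geq1-\alpha-5\rho$.
\end{proof}

\subsection{A matching construction}

Next to Theorem~\ref{thm:contain}, the exponent $1/4$ might look like a weakness of the second-moment argument. For the class of all events, it is the true exponent.

\begin{thm}
\label{thm:upper}
For every $n\geq1$ and $k\geq2$, the histogram model has an association under which each $B\in\B_k$ has a valid unfused IM with $\Pi_\alpha^B(x)$ contained in an interval of length
\[
\{1+\log(4/\alpha)\}\,k^{1/4}n^{-1/2},
\]
for all $x$ and all $\alpha$. Consequently, $L_\alpha(n,\B_k)\asymp\min\{1,k^{1/4}n^{-1/2}\}$.
\end{thm}

\begin{proof}
Take $\sigma=n^{1/2}/(2k^{1/4})$ in Lemma~\ref{lem:pivot}. Any two non-atomic standard Borel probability spaces are isomorphic \citep[Theorem~17.41]{kechris}. So there is a Borel bijection $\psi:[0,1)^n\to\RR^k$ for which the statistic $\xi=\psi(W)$ has the logistic law in that lemma.

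Let the auxiliary variable be $u=(v,u_0)$, where $v$ has this logistic law and $u_0$ is independent and uniform on $[0,1)$. Given $\theta$, put $y=\Psi_\theta(v)$. Use $u_0$ to draw $z$, by inversion, from the conditional law of $Z$ given $\xi+N-n\theta=y$, and set
\[
a(\theta,u)=\bigl(z,\ \psi^{-1}\{y-N(z)+n\theta\}\bigr).
\]
By Lemma~\ref{lem:pivot}, this is an association. For every $(\theta,u)$, the data it generates satisfy $N+\xi=n\theta+\Psi_\theta(v)$.

Given $B$, let $e_i=1$ for $i\in B$ and $e_i=-1$ otherwise. Let $\hat\phi_B$ be $\frac12+\langle e,N+\xi\rangle/(2n)$, truncated to $[0,1]$. Since $\theta(B)=\frac12+\langle e,\theta\rangle/2$,
\[
|\hat\phi_B(a(\theta,u))-\theta(B)|\leq\frac{|\langle e,\Psi_\theta(v)\rangle|}{2n}
\leq\frac{|\langle e,v\rangle|}{2n}+\frac1{4\sigma}=:r_B(u).
\]
For $|\lambda|\leq\frac12$, the logistic moment generating function satisfies
\[
\E\exp(\lambda\xi_1/\sigma)=\prod_{j\geq1}(1-\lambda^2/j^2)^{-1}\leq\exp(2\pi^2\lambda^2/9).
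\]
Take $\lambda=\pm1/(2k^{1/2})$ and note that $\exp(\pi^2/18)<2$. Markov's inequality then shows that $|\langle e,v\rangle|$ exceeds $2\sigma k^{1/2}\log(4/\alpha)$ with probability at most $\alpha$. So Lemma~\ref{lem:build} applies with
\[
q=\frac{\sigma k^{1/2}\log(4/\alpha)}n+\frac1{4\sigma}=\frac{1+\log(4/\alpha)}2\cdot\frac{k^{1/4}}{n^{1/2}}.
\]
The last claim follows from Theorem~\ref{thm:lower} and $L_\alpha\leq1$.
\end{proof}

\section{Remarks}
\label{S:remarks}

\subsection{On the scope of the bounds}

The lower bounds apply to any procedure with property \eqref{eq:key}. The random sets need not be nested, and conditioning on non-emptiness or stretching them only raises plausibilities. Associations for the labels alone, or for the sufficient statistic $N$, are also covered: append a random ordering and $W$ to the auxiliary variable, and let the random set ignore them. Local conditional IMs and likelihood-based IMs calibrate separately at each parameter value, so they belong on the fused side of the comparison.

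There are three limitations. First, the results are worst-case, and the least favorable $\theta$ are supported on subsets of the bins. I make no claim about submodels in which all bin probabilities are comparable. Second, Theorem~\ref{thm:upper} uses $W$ as a randomizer. For purely categorical data it requires external randomization, whereas Theorems~\ref{thm:contain} and~\ref{thm:lower} hold as stated. Third, the constants have not been optimized.

\subsection{On changing the association with the question}
\label{SS:many}

One might try to escape the lower bounds by keeping a short list of associations and choosing among them according to $B$. Say that an association {\em serves} $B$ if some unfused IM based on it has expected length at most $An^{-1/2}$ for all $\theta$, where $A$ is a fixed constant. Let $c_\alpha$ be as in Theorem~\ref{thm:lower}, and suppose $n>(A/c_\alpha)^2$. Applying that theorem to the class of events served shows that this class has VC dimension at most $(A/c_\alpha)^4$. By Pajor's lemma, it has at most $(k+1)^{(A/c_\alpha)^4}$ members. Serving all events therefore takes $2^{k-O(\log k)}$ associations, nearly one per event. In this sense the question-specific associations of \citet{cui} are unavoidable.

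\section{Examples}
\label{S:examples}

\subsection{Trinomial problem}

Exact containment already fails with three bins and two events. Fix $\alpha$, and suppose that one association has unfused IMs for $\theta_1$ and for $\theta_2$ whose regions always lie inside the respective Clopper--Pearson intervals. Let $S_1$ and $S_2$ be their sets in \eqref{eq:key}.

At $\theta=(\frac12,\frac12,0)$, the two intervals are almost surely reflections of each other, so they cover on the same auxiliary event $E$. Up to a null set, $S_1\cup S_2\subseteq E$, and $\prob_U(E)\to1-\alpha$ as $n\to\infty$. Hence
\[
\prob_U(S_1\cap S_2)\geq2(1-\alpha)-\prob_U(E)=1-\alpha-o(1).
\]
At $\theta=(\frac13,\frac13,\frac13)$, both intervals cover on $S_1\cap S_2$. Their joint coverage tends to $\prob(|G_1|\leq z,|G_2|\leq z)$, where $G_1,G_2$ are standard normal with correlation $-\frac12$ and $z$ is their $1-\alpha/2$ quantile. This limit is strictly less than $1-\alpha$. Neither coverage probability depends on the association, so for all large $n$ no such association exists.

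\subsection{A contingency table problem}

By Theorems~\ref{thm:contain} and~\ref{thm:lower}, $n^{1/2}L_\alpha(n,\B)$ lies between the orders $d^{1/4}$ and $d^{1/2}$ when $n\geq d$. The class $\B_k$ attains the lower end. The following class attains the upper end, so neither exponent can be improved in terms of VC dimension alone.

Identify the bins with the cells $(y,y_0)\in\mathbb F_2^d\times\mathbb F_2$ of a table with $d+1$ binary factors. For $\beta\in\mathbb F_2^d$, let $B_\beta=\{(y,y_0):y_0=\beta^\top y\}$. The numbers $2\theta(B_\beta)-1$ are the factorial contrasts that involve the last factor. This class has $2^d$ members and shatters the cells $(y,0)$ with $y$ a standard basis vector, so its VC dimension is $d$.

\begin{thm}
For this class, $L_\alpha(n,\B)\asymp\min\{1,(d/n)^{1/2}\}$, with constants depending only on $\alpha$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:contain}. For the lower bound, pair $y^+=(y,0)$ with $y^-=(y,1)$, and take $\eps_y=(-1)^{\beta^\top y}$ with $\beta$ uniform. Let $T$ be a uniformly chosen set of $s\leq d$ linearly independent vectors. Then $\E(\eps_J\eps_{J'})$ is 1 if $J$ and $J'$ have the same sum, and 0 otherwise. Distinct non-empty subsets of $T$ have distinct non-zero sums, so
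\[
\kappa=\sum_{g\neq0}\prob(g\in\operatorname{span}T)^2=\frac{(2^s-1)^2}{2^d-1}\leq2^{2s-d}.
\]
Take $s=\lfloor d/2+\log_2(1-\alpha)\rfloor$. When $d$ exceeds a constant depending on $\alpha$, we have $s\geq d/4$ and $\kappa\leq(1-\alpha)^2$, so Lemma~\ref{lem:design} applies. Lemma~\ref{lem:base} handles the remaining $d$.
\end{proof}

Here an unfused IM aimed at one contrast pays, in the worst case and up to a constant, the full Bonferroni correction for all $2^d$ contrasts.

\subsection{A nonparametric problem}

Let $X_1,\ldots,X_n$ be iid with an arbitrary unknown density $f$ on $[0,1)$. Fix $\alpha$ and, for each $n$, any association $a_n$ that is Borel when the densities carry the $L_1$ topology. I claim that there is one Borel set $B$ such that, for every $n$, every unfused IM based on $a_n$ has plausibility regions for $\int_Bf$ satisfying
\begin{equation}
\label{eq:np}
\sup_f\E_{X|f}|\Pi_\alpha^B(X)|\geq1-\alpha-1/n.
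\end{equation}

To see this, restrict $a_n$ to histograms on $I_n=[2^{-n},2^{1-n})$ with $k_n=625n^6+1$ bins. Where $a_n(\theta,u)$ falls outside $I_n^n$, redefine it as a fixed point of $I_n^n$; this changes the regions only on a null set of data. The second bound in Theorem~\ref{thm:lower} gives a union $B_n$ of bins for which every unfused IM in this submodel has worst-case expected length at least $1-\alpha-1/n$. Put $B=\bigcup_nB_n$. On the $n$th submodel, $B$ and $B_n$ have the same probability, and enlarging the model can only enlarge the regions. This proves \eqref{eq:np}.

Thus no sequence of unfused IMs based on $(a_n)$ has expected length tending to zero uniformly in $f$ for this event, although the binomial interval \eqref{eq:hoeffding} for it has length $O(n^{-1/2})$.

\section{Discussion}

Fusion is an essential part of the complete-class theorem. A confidence region must cover with high probability at each parameter value separately, while a single random set must cover at all parameter values on one auxiliary event. In the histogram model, no association reconciles these requirements for all events. For $n\geq k$, the discrepancy is a factor of order $k^{1/4}$ in expected length and $k^{1/2}$ in containment. This gives a quantitative reason for the parameter-wise calibration used in more recent IM constructions \citep{review}.

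Two questions remain open. One is whether the exponent $1/4$ is attainable from the counts alone, without randomization, uniformly in $n$ and $k$. The other is which feature of a class of events determines $L_\alpha(n,\B)$. VC dimension does not, but in both extreme cases above the rate is given by Lemma~\ref{lem:design}, so the largest size of a design with small overlap is a candidate.

\end{document}
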